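\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bbF}{\mathbb{F}}

\begin{document}
\title{The Storage-Retrieval Tradeoff in Private Information Retrieval With Many Messages: Three Servers, and the End Segments for More Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-round private information retrieval (PIR) from $N\geq3$ non-colluding servers that store $K$ messages. The storage code may be nonlinear and may mix the messages. Our main tool is a new information inequality. For fixed $N$ and bounded download cost, the information that a group of servers supplies about the requested message is, on average, at most $1/K$ times the dual total correlation of their stored contents, plus $O(\log\log K/\log K)$ messages. We draw three consequences for fixed $N$ and $K\to\infty$. For three servers, we determine the entire limiting tradeoff, and also the six-dimensional region of individual storage and download costs. For every $N\geq3$, we determine the two end segments of the limiting tradeoff, on which space-sharing between known codes is optimal among all codes. Finally, we evaluate up to a vanishing additive error the weighted sums of storage and download cost that were bounded by Guo, Zhou, and Tian. For $N\geq4$, the part of the tradeoff between the two end segments is not determined here.
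\end{abstract}

\section{Introduction}
A private information retrieval (PIR) system lets a user obtain one of $K$ messages from $N$ servers while hiding the index of that message from each server \cite{chor}. Sun and Jafar found the minimum download cost when every server holds every message \cite{SJ}. With less storage the download cost rises, and we would like to know by how much.

Let $\alpha$ and $\beta$ be the storage cost and the download cost per server, measured in messages. The optimal download cost is known when each message is separately encoded with a maximum distance separable (MDS) code \cite{BU}, and when the storage is uncoded \cite{AKT}. Both constructions are special cases of the generalized MDS-PIR code \cite{BAU}, which achieves
\begin{equation}
(\alpha,\beta)=\left(\frac{KT_2}{NT_1},\ \frac1N\sum_{i=0}^{K-1}\Big(\frac{T_1}{T_2}\Big)^i\right),\qquad 1\leq T_1\leq T_2\leq N. \label{gmds}
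\end{equation}
Unequal servers have been studied with uncoded storage \cite{hetero}, and unequal downloads with replicated storage \cite{asym}.

These restrictions on the storage are not harmless. Encoding the messages jointly can beat separate MDS coding \cite{ST,XSLF}, and nonlinear codes beat all linear codes already for $N=K=2$ \cite{TSC}. For unrestricted codes, Tian \cite{Tian} proved $(N-1)\alpha+\beta\geq K$, together with a bound near the minimum download cost. Guo, Zhou, and Tian \cite{GZT} gave a regime-wise 2-approximation of the tradeoff. Their main explicit result is a lower bound on
\begin{equation}
B_N(K,m)=\inf_{\text{achievable }(\alpha,\beta)}\{(N-m)\alpha+m\beta\}. \label{defB}
\end{equation}
They observed the largest remaining gaps at small storage, and left more precise characterizations as an open problem.

In this work we obtain exact characterizations for unrestricted single-round codes, in the limit where $N\geq3$ is fixed and $K\to\infty$. Write $\alpha=aK$, and let $\beta_{\min}(\alpha)$ be the optimal download cost.
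\begin{enumerate}
\item \emph{The two end segments (Theorem~\ref{thm-limit}).} The cost $\beta_{\min}(aK)$ stays bounded exactly when $a\geq1/(N-1)$. We determine its limit on the first linear piece of the curve, which starts at this threshold, and on the last sloped piece, which ends at $a=1$. The lower bound for the first piece is the main converse result:
\[
(N-1)(N-2)\frac{\alpha}{K}+\beta\geq N-1-o(1)\qquad\text{for bounded }\beta.
\]
\item \emph{Three servers (Theorems~\ref{thm-limit} and \ref{thm-region}).} For $N=3$ the two pieces meet, and
\[
\lim_{K\to\infty}\beta_{\min}(aK)=\max\Big\{2-2a,\ 1-\frac a2,\ \frac12\Big\},\qquad a\geq\frac12 .
\]
We also find the full limiting region when each server has its own storage budget and its own download budget.
\item \emph{The weighted sums in \eqref{defB} (Theorem~\ref{thm-B}).} For $1\leq m\leq N-1$,
\[
B_N(K,m)=\frac{(N-m)(K-1)}{N-1}+m-o(1).
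\]
\end{enumerate}
The error terms are explicit, but the main one decays only as $\log\log K/\log K$. We therefore claim no numerical improvement of the lower bounds for small $K$.

As $K\to\infty$, the points \eqref{gmds} with $T_1<T_2$ approach the curve $\frac1{Na}+\frac1{N\beta}=1$, on which the retrieval rate equals one minus the rate of the storage code. Chan, Ho, and Yamamoto \cite{CHY} obtained this curve as a bound for a class of linear codes. The interiors of our two segments lie strictly above it. For instance, at $N=3$ and $a=7/12$ the curve gives $\beta=7/9$, whereas the true limit is $5/6$. Even a proof of that bound for all codes would thus not give our results.

The obstacle at small storage is that the mutual information between two servers need not be represented by a variable known to both \cite{GK}. We show that the part of it that is useful for private retrieval does behave like common information (Theorem~\ref{thm-subset}). The proof builds on three known devices. The first is the conditionally independent copy that underlies non-Shannon-type inequalities \cite{ZY,MMRV}. Tian \cite{Tian} applied it to PIR with $N=K=2$ under the name of pseudo messages; see \cite{MR} for recent work on approximate common information. The second is conditioning to remove correlations \cite{Mon,RT}. The third is to minimize a penalized entropy functional and test the minimizer against modifications, as is done for example in \cite{GGMT}. The new step is a growth estimate for the information gained by repeating the same retrieval with independent queries.

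Section~\ref{sec-model} fixes the model, and Section~\ref{sec-basic} presents two general inequalities. Section~\ref{sec-codes} describes the codes. Section~\ref{sec-bounds} derives the explicit lower bounds and the characterizations, and Section~\ref{sec-concl} concludes. The proof of Theorem~\ref{thm-subset} is in the appendix.

\section{Problem Formulation}\label{sec-model}
We use the model of \cite{Tian,GZT}. Let $[i:j]=\{i,\ldots,j\}$. All alphabets are finite. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform, and each has $L$ symbols, where $L$ is arbitrary. Information is measured in units of one message, so that $H(W_k)=1$ and $H(W)=K$.

Server $n$ stores $S_n$, an arbitrary function of $W$. To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$ independently of $W$. Server $n$ returns $A_n^{[k]}=\varphi_n(Q_n^{[k]},S_n)$, whose length is determined by its query. There are two requirements.
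\begin{itemize}
\item Decodability: $H(W_k|A_{1:N}^{[k]},Q^{[k]})=0$ for every $k$.
\item Privacy: for each $n$, the distribution $P_n$ of $Q_n^{[k]}$ does not depend on $k$.
\end{itemize}

Let $\alpha_n$ be the logarithm of the size of the alphabet of $S_n$, and let $\beta_n$ be the expected length of $A_n^{[k]}$, both in units of one message. The costs of the code are $\alpha=\frac1N\sum_n\alpha_n$ and $\beta=\frac1N\sum_n\beta_n$. A pair is achievable if some code has costs no larger than it, and $\beta_{\min}(\alpha)$ is the infimum of the download costs achievable with storage cost $\alpha$.

For any random variable $G$ jointly distributed with $W$, define
\[
h_n(G)=\sum_qP_n(q)\,H(\varphi_n(q,S_n)|G).
\]
If $Q^{[k]}$ is independent of $(G,W)$, then privacy gives
\begin{equation}
H(A_n^{[k]}|Q^{[k]},G)=h_n(G)\qquad\text{for every }k. \label{priv}
\end{equation}
Adding variables to $G$ cannot increase $h_n(G)$. We also have $h_n(G)\leq\beta_n$ and $H(S_n)\leq\alpha_n$.

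\section{Two Fundamental Inequalities}\label{sec-basic}
\subsection{Bounds From Successive Decoding}
The first result collects what we need from the recursion of Sun and Jafar \cite{SJ}, in the form used by Tian \cite{Tian}. Inequality \eqref{c1} is essentially the argument for \cite[Theorem 1]{Tian}.

\begin{lemma}\label{lem-chain}
For every code and all servers $i$, $j\neq i$, and $l\neq i$,
\begin{align}
H(W|S_{[1:N]\setminus\{i\}})&\leq\beta_i, \label{c1}\\
K\sum_{n\neq i}\beta_n+\beta_i&\geq K+\sum_{k=1}^Kh_j(S_i,W_{1:k}), \label{c2}\\
\sum_{n\neq i,l}\ \sum_{k=0}^{K-1}h_n(S_i,W_{1:k})+\beta_l&\geq K-\alpha_i. \label{c3}
\end{align}
\end{lemma}
\begin{proof}
Let $G$ be a function of $W$. By \eqref{priv} and decodability,
\begin{align}
\sum_nh_n(G,W_{1:k-1})&\geq H(A_{1:N}^{[k]}|Q^{[k]},G,W_{1:k-1})\nonumber\\
&=H(W_k|G,W_{1:k-1})+H(A_{1:N}^{[k]}|Q^{[k]},G,W_{1:k}). \label{step}
\end{align}
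For any server $l$, the last term is at least $h_l(G,W_{1:k})$. When we sum over $k$, the terms for server $l$ telescope, and
\[
\sum_{n\neq l}\sum_{k=0}^{K-1}h_n(G,W_{1:k})+h_l(G)\geq H(W|G).
\]
Taking $G$ to be the contents of all servers except $l$ gives \eqref{c1}, with $l$ in place of $i$. Taking $G=S_i$ gives \eqref{c3}.

Now let $G$ be constant. Since $A_i^{[k]}$ is a function of $(Q^{[k]},S_i)$, the last term of \eqref{step} is at least $h_i(W_{1:k})+h_j(S_i,W_{1:k})$. Summing over $k$ gives \eqref{c2}.
\end{proof}

\subsection{The Information Supplied by a Group of Servers}
Let $E\subseteq[1:N]$ have size $r\geq2$, and put $\beta_E=\sum_{n\in E}\beta_n$. The dual total correlation \cite{Han} of the contents of these servers is
\begin{equation}
\Delta_E=H(S_E)-\sum_{n\in E}H(S_E|S_{E\setminus\{n\}})=\sum_{n\in E}H(S_{E\setminus\{n\}})-(r-1)H(S_E). \label{dtc}
\end{equation}
It is nonnegative by the chain rule. For two servers, it is the mutual information between their contents.

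\begin{theorem}\label{thm-subset}
For every code, every $E$ with $|E|=r\geq2$, every $\epsilon>0$, and every integer $M\geq2$,
\begin{equation}
\frac1K\sum_{k=1}^KI(W_k;A_E^{[k]}|Q^{[k]})\leq\frac{\Delta_E}{K}+\epsilon+\Big(\frac2M\Big)^{\epsilon/r}+\frac{M\beta_E}{\sqrt K}. \label{subset}
\end{equation}
In particular, for $K\geq16$ the left side is at most
\begin{equation}
\frac{\Delta_E}{K}+\frac{4r\ln\ln K+1}{\ln K}+\frac{3\beta_E}{K^{1/4}}. \label{subset2}
\end{equation}
\end{theorem}
\begin{proof}[Proof overview]
An optimization selects a variable $U$ with $I(U;W)$ not much larger than $\Delta_E$. Given $U$, no further information is nearly common to all the subgroups $E\setminus\{n\}$. We then retrieve the same message $s$ times with independent queries, and let $g_s$ be the information about it in the answers from $E$, given $U$.

Privacy makes the repetitions almost independent once the contents of all but one server in $E$ are known. Hence, if $g_s$ grew slowly, a pseudo message drawn from these answers would be nearly common to all the subgroups, which the choice of $U$ rules out. It follows that $g_s$ grows at least like $g_1s^{\epsilon/r}$, up to a small error. Since $g_s\leq1$, the value $g_1$ must be small. The complete proof is in the appendix.
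\end{proof}

\section{Codes for the Upper Bounds}\label{sec-codes}
\subsection{MDS-Coded Storage on a Subset of the Servers}
We use the following result of \cite{BU}. For $1\leq T_1<T_2$ and every $K$, there is a linear code on $T_2$ servers in which each server stores $K/T_1$ and has download cost
\begin{equation}
\frac1{T_2}\sum_{i=0}^{K-1}\Big(\frac{T_1}{T_2}\Big)^i\leq\frac1{T_2-T_1}. \label{mds}
\end{equation}
We call it the $(T_2,T_1)$ code. It can be placed on any $T_2$ of the $N$ servers. Splitting every message into parts and using a separate code for each part, which is called space-sharing, achieves all rational convex combinations of cost vectors. In particular, sharing over cyclic shifts of the servers gives \eqref{gmds}; see \cite[Lemma 1]{GZT}.

\subsection{A Jointly Coded Construction With $\beta=1$}
To match the constant term of $B_N(K,m)$, we need to save slightly more storage than the $(N,N-1)$ code does. As in \cite{ST}, the saving comes from encoding the messages jointly.

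\begin{proposition}\label{prop-code}
For $K\geq N\geq2$, the pair $(\alpha,\beta)=\big(\frac{K-1}{N-1},1\big)$ is achievable.
\end{proposition}
\begin{proof}
Take a field $\bbF$ with more than $K$ elements. Choose linearly independent vectors $u_1,\ldots,u_N\in\bbF^K$ with no zero entry, for example from a Vandermonde matrix. Let $L=N-1$, and represent $W_k$ as a vector $(x_{1,k},\ldots,x_{N,k})\in\bbF^N$ whose entries sum to zero. Put $x_n=(x_{n,1},\ldots,x_{n,K})^{\mathsf T}$.

\emph{Storage.} Server $n$ stores the coset $x_n+\bbF u_n$, which takes $K-1$ symbols.

\emph{Retrieval.} To retrieve $W_k$, associate with each matrix $R\in\bbF^{(N-1)\times K}$ the vectors $c_n=Ru_n/u_{n,k}$. Draw $R$ uniformly among the matrices for which $c_1,\ldots,c_N$ are affinely independent. Such matrices exist because the $u_n$ are linearly independent. Send $Q_n=R-c_ne_k^{\mathsf T}$ to server $n$, where $e_k$ is the $k$th unit vector. Since $Q_nu_n=0$, the server can return the $N-1$ symbols $Q_nx_n$. The answers sum to $-\sum_nc_nx_{n,k}$. By affine independence and $\sum_nx_{n,k}=0$, this sum determines $W_k$.

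\emph{Privacy.} The linear map $R\mapsto Q_n$ is onto the space $\{Q:Qu_n=0\}$, and $Q_nu_j=u_{j,k}(c_j-c_n)$. The condition on $R$ therefore says exactly that the vectors $Q_nu_j$, $j\neq n$, are linearly independent. So $Q_n$ is uniform on the matrices $Q$ for which $Qu_n=0$ and the $Qu_j$, $j\neq n$, are linearly independent. This set does not depend on $k$.
\end{proof}

\section{Explicit Lower Bounds and Characterizations}\label{sec-bounds}
\subsection{Two Lower Bounds}
For $K\geq16$, define
\[
\delta_K(\beta)=\frac{4N\ln\ln K}{\ln K}+\frac{N^2\beta}{K^{1/4}}.
\]
The first inequality below is our main lower bound. The second has the same form with storage and download exchanged, but needs only Lemma~\ref{lem-chain}.

\begin{theorem}\label{thm-main}
For $N\geq3$ and $K\geq16$, every code satisfies, for every server $i$,
\begin{align}
(N-2)\sum_{n\neq i}\frac{\alpha_n}K+\beta_i&\geq N-1-\delta_K(\beta), \label{m1}\\
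\frac{\alpha_i}K+(N-2)\sum_{n\neq i}\beta_n&\geq N-1-\frac{N(N-2)\beta}K. \label{m2}
\end{align}
Consequently,
\begin{align}
(N-1)(N-2)\frac\alpha K+\beta&\geq N-1-\delta_K(\beta), \label{m3}\\
\frac\alpha K+(N-1)(N-2)\beta&\geq N-1-\frac{N(N-2)\beta}K. \label{m4}
\end{align}
\end{theorem}
\begin{proof}
Let $E=[1:N]\setminus\{i\}$, so that $r=N-1$. Decodability gives
\[
I(W_k;A_E^{[k]}|Q^{[k]})\geq I(W_k;A_{1:N}^{[k]}|Q^{[k]})-H(A_i^{[k]}|Q^{[k]})\geq1-\beta_i .
\]
By \eqref{c1}, $H(S_E)\geq K-\beta_i$. Subadditivity of entropy in \eqref{dtc} then gives
\[
\Delta_E\leq(N-2)\Big(\sum_{n\neq i}\alpha_n-K+\beta_i\Big).
\]
Substituting both estimates in \eqref{subset2}, we get
\[
1-\beta_i\leq(N-2)\Big(\sum_{n\neq i}\frac{\alpha_n}K-1\Big)+\frac{4(N-1)\ln\ln K+1}{\ln K}+\frac{(N-2)\beta_i}K+\frac{3\beta_E}{K^{1/4}}.
\]
Since $\ln\ln K\geq1$, $\max\{N-2,3\}\leq N$, and $\beta_i+\beta_E=N\beta$, the last three terms total at most $\delta_K(\beta)$. This proves \eqref{m1}.

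For \eqref{m2}, fix $l\neq i$ and sum \eqref{c2} over the $N-2$ servers $j\notin\{i,l\}$. Apply \eqref{c3} to the resulting double sum, bounding each of its terms with $k=0$ by $\beta_j$. This gives
\[
(N-2)\Big(K\sum_{n\neq i}\beta_n+\beta_i\Big)\geq(N-2)K+K-\alpha_i-\sum_{n\neq i}\beta_n .
\]
Now use $(N-2)\beta_i+\sum_{n\neq i}\beta_n\leq N(N-2)\beta$ and divide by $K$. Averaging \eqref{m1} and \eqref{m2} over $i$ gives \eqref{m3} and \eqref{m4}.
\end{proof}

\subsection{The Limiting Tradeoff}
\begin{theorem}\label{thm-limit}
For every fixed $N\geq3$,
\[
\lim_{K\to\infty}\beta_{\min}(aK)=
\begin{cases}
(N-1)\big(1-(N-2)a\big), & \dfrac1{N-1}\leq a\leq\dfrac{N-1}{N(N-2)},\\[3mm]
\dfrac{N-1-a}{(N-1)(N-2)}, & \dfrac{N-1}N\leq a\leq1.
\end{cases}
\]
The limit is infinite for $a<1/(N-1)$ and equals $1/(N-1)$ for $a\geq1$. For $N=3$, these cases cover every $a$.
\end{theorem}
\begin{proof}
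By \eqref{mds} and cyclic space-sharing, the $(T_2,T_1)$ code achieves
\[
(a,\beta)=\Big(\frac{T_2}{NT_1},\ \frac{T_2}{N(T_2-T_1)}\Big)
\]
for every $K$. The choices $(T_2,T_1)=(N,N-1)$ and $(N-1,N-2)$ give the endpoints of the first segment. The choices $(N-1,1)$ and $(N,1)$ give those of the second. Space-sharing proves the upper bounds.

All these values of $\beta$ are at most $1$, so for the converse it suffices to consider codes with $\beta\leq1$. For such codes the errors in \eqref{m3} and \eqref{m4} vanish uniformly as $K\to\infty$, which gives the two segments.

For the remaining cases, \eqref{c1} implies $\sum_{n\neq i}\alpha_n+\beta_i\geq K$. Averaging over $i$ recovers Tian's bound
\begin{equation}
(N-1)\alpha+\beta\geq K, \label{tian}
\end{equation}
so $\beta\to\infty$ when $a<1/(N-1)$. Averaging \eqref{c2} over $i$ gives $(K(N-1)+1)\beta\geq K$ for any storage cost. The $(N,1)$ code matches this in the limit when $a\geq1$.
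\end{proof}

\begin{remark}
The bounds on $B_N(K,m)$ with $m<N$ in \cite{GZT} cannot yield these segments, and neither can any improvement of them. The $(N,N-1)$ code shows that $B_N(K,m)\leq\frac{(N-m)K}{N-1}+m$. For fixed $a>1/(N-1)$ and large $K$, such a bound therefore places no restriction on $\beta$.
\end{remark}

\subsection{Three Servers With Individual Budgets}
Let $N=3$. Call a nonnegative vector $(a_1,a_2,a_3,b_1,b_2,b_3)$ \emph{asymptotically achievable} if there is a sequence of codes with $K\to\infty$ such that $\limsup\alpha_n/K\leq a_n$ and $\limsup\beta_n\leq b_n$ for each $n$.

\begin{theorem}\label{thm-region}
For $N=3$, a nonnegative vector is asymptotically achievable if and only if
\begin{equation}
\sum_{n\in\cA}a_n+\sum_{n\in\cB}b_n\geq|\cA|+|\cB|-1 \label{region}
\end{equation}
for all disjoint $\cA,\cB\subseteq\{1,2,3\}$ with $|\cA|,|\cB|\leq2$. Linear codes that encode the messages separately achieve the whole region.
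\end{theorem}
\begin{proof}
Along an achieving sequence the download costs are bounded, so all error terms vanish. The constraints with $|\cA|+|\cB|\leq1$ are trivial. Those with $(|\cA|,|\cB|)$ equal to $(2,0)$, $(0,2)$, and $(1,1)$ follow from \eqref{c1}, \eqref{c2}, and \eqref{c3}, respectively. Those with $(2,1)$ and $(1,2)$ follow from \eqref{m1} and \eqref{m2}.

For achievability, split each message among five codes. A fraction $t$ uses the $(3,1)$ code, a fraction $\rho$ uses the $(3,2)$ code, and a fraction $p_n$ uses the $(2,1)$ code on the two servers other than $n$. If the fractions sum to one, then
\[
\alpha_n/K=1-p_n-\rho/2,\qquad\beta_n\leq1-p_n-t/2 .
\]
We therefore consider the linear program
\[
\text{minimize }\ t+\rho+\sum_np_n\quad\text{subject to }\ p_n+\rho/2\geq1-a_n,\quad p_n+t/2\geq1-b_n,
\]
in nonnegative variables. Its dual maximizes $\sum_n\big(\xi_n(1-a_n)+\eta_n(1-b_n)\big)$ over $\xi_n,\eta_n\geq0$ subject to
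\[
\xi_n+\eta_n\leq1,\qquad\sum_n\xi_n\leq2,\qquad\sum_n\eta_n\leq2 .
\]
The dual constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular. At every vertex, $\xi$ and $\eta$ are thus the indicators of disjoint sets $\cA$ and $\cB$ of size at most two. By \eqref{region}, the optimal value is at most one. Take an optimal primal solution and increase $p_1$ until the fractions sum to one; the constraints remain satisfied. Approximating the fractions by rationals completes the proof.
\end{proof}

\begin{remark}
The region is invariant under exchanging the storage vector $(a_n)$ with the download vector $(b_n)$.
\end{remark}

\subsection{The Value of $B_N(K,m)$}
\begin{theorem}\label{thm-B}
Let $N\geq3$, $m\in[1:N-1]$, and $K\geq N^3$. Then
\[
\frac{(N-m)(K-1)}{N-1}+m-m\,\delta_K(1)\ \leq\ B_N(K,m)\ \leq\ \frac{(N-m)(K-1)}{N-1}+m .
\]
\end{theorem}
\begin{proof}
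The upper bound is Proposition~\ref{prop-code}. For the lower bound, write $\delta=\delta_K(1)$ and $\mu=m-\frac{N-m}{N-1}\in[0,m]$. The upper bound equals $\frac{(N-m)K}{N-1}+\mu$.

If a code has $\beta\geq1-\delta$, then \eqref{tian} gives
\[
(N-m)\alpha+m\beta\geq\frac{(N-m)K}{N-1}+\mu\beta\geq\frac{(N-m)K}{N-1}+\mu-m\delta .
\]
If it has $\beta<1-\delta$, then $\delta_K(\beta)\leq\delta$, and \eqref{m3} gives
\[
\alpha\geq\frac K{N-1}+\frac{K(1-\delta-\beta)}{(N-1)(N-2)}\geq\frac K{N-1}+m(1-\delta-\beta),
\]
where we used $K\geq N^3$. Since $N-m\geq1$, it follows that
\[
(N-m)\alpha+m\beta\geq\frac{(N-m)K}{N-1}+m-m\delta .
\]
This suffices because $m\geq\mu$.
\end{proof}

\begin{remark}
For $m=2$, the explicit lower bound of \cite[Theorem 2]{GZT} obeys the recursion $f(K)=1+\frac12f(K-1)+\frac{N-2}{2(N-1)}(K-1)$ for $K\geq3$. It therefore equals $\frac{(N-2)K+2}{N-1}+o(1)$. Theorem~\ref{thm-B} shows that the true value is $\frac{(N-2)K+N}{N-1}-o(1)$.
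\end{remark}

\section{Conclusion}\label{sec-concl}
We bounded the information that a group of servers can supply in a private retrieval by the dual total correlation of what they store, up to an error that vanishes for many messages and bounded download. For unrestricted single-round codes, this led to the limiting storage-retrieval region for three servers. For every $N\geq3$, it gave the small-storage end segment of the limiting tradeoff and the value of $B_N(K,m)$, $m<N$, up to a vanishing error; the other end segment followed from successive decoding. We have not determined the limit for $N\geq4$ and $\frac{N-1}{N(N-2)}<a<\frac{N-1}N$. We also do not know whether the logarithmic error in Theorem~\ref{thm-subset} can be replaced by a negative power of $K$.

\appendices
\section{Proof of Theorem~\ref{thm-subset}}
The left side of \eqref{subset} is at most one and $\Delta_E\geq0$, so we may assume $\epsilon<1$. Write $S=S_E$, and $\bar S_n=S_{E\setminus\{n\}}$ for $n\in E$. Put $\lambda=M\sqrt K/2$.

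\subsection{Choice of the Auxiliary Variable}
For a finite-valued variable $U$ jointly distributed with $W$, define
\begin{align*}
\Delta(U)&=H(S|U)-\sum_{n\in E}H(S|\bar S_n,U),\qquad
\Gamma(U)=\sum_{n\in E}h_n(\bar S_n,U),\\
\Phi(U)&=\Delta(U)+(1-\epsilon)I(U;W)+\lambda\Gamma(U).
\end{align*}
The chain rule gives $\Delta(U)\geq0$, and $0\leq\Gamma(U)\leq\beta_E$.

We can write $\Phi(U)=\sum_uP(u)f(P_{W|U=u})$, where $f$ is a continuous function on the simplex of distributions of $W$. The convex hull of the graph of $f$ is compact, so it has a lowest point above the uniform distribution. That point is a finite convex combination of points of the graph. Hence $\Phi$ has a finite-valued minimizer, which we denote by $U$ from now on. It does not depend on $k$. Comparison with a constant variable gives
\begin{equation}
(1-\epsilon)I(U;W)\leq\Delta_E+\lambda\beta_E. \label{cost}
\end{equation}

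Let $Z$ be any finite-valued variable that is conditionally independent of $W$ given $(U,S)$. Since $S$ is a function of $W$, we have $I(Z;W|U)=I(Z;S|U)$. Moreover,
\[
\Delta(U)-\Delta(U,Z)=I(Z;S|U)-\sum_{n\in E}I(Z;S|\bar S_n,U).
\]
The inequality $\Phi(U,Z)\geq\Phi(U)$ therefore reads
\begin{equation}
\epsilon I(Z;S|U)+\lambda\big(\Gamma(U)-\Gamma(U,Z)\big)\leq\sum_{n\in E}I(Z;S|\bar S_n,U). \label{key}
\end{equation}
Both terms on the left are nonnegative. We apply \eqref{key} twice.

\subsection{Repeated Retrievals Are Almost Independent}
Fix $k$. Let $Q^1,Q^2,\ldots$ be independent copies of $Q^{[k]}$, independent also of $(U,W)$. Let $A_n^t=\varphi_n(Q_n^t,S_n)$ and $Y_t=(Q^t,A_E^t)$. The $Y_t$ are conditionally independent and identically distributed given $(U,W)$. We claim that for $n\in E$ and $s\geq2$,
\begin{equation}
I(Y_s;Y_{1:s-1}|\bar S_n,U)\leq\frac{(s-1)\beta_n}\lambda. \label{indep}
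\end{equation}

Apply \eqref{key} with $Z=(Q^t,A_n^t)_{t<s}$. This variable is a function of $S_n$ and of independent queries. For $n'\neq n$, the tuple $\bar S_{n'}$ contains $S_n$, so $I(Z;S|\bar S_{n'},U)=0$. The remaining term is
\[
I(Z;S|\bar S_n,U)=H(A_n^1,\ldots,A_n^{s-1}|Q^{1:s-1},\bar S_n,U)\leq(s-1)\beta_n .
\]
On the other side, no summand of $\Gamma$ increases when $Z$ is added. By \eqref{priv},
\begin{align*}
\Gamma(U)-\Gamma(U,Z)&\geq h_n(\bar S_n,U)-h_n(\bar S_n,U,Z)\\
&=I(A_n^s;Z|Q^s,\bar S_n,U)=I(Y_s;Y_{1:s-1}|\bar S_n,U).
\end{align*}
The last equality holds because $Q^s$ is independent of $(Z,\bar S_n,U)$, and the answers of the servers in $E\setminus\{n\}$ are functions of $\bar S_n$ and the queries. This proves \eqref{indep}. Privacy is what allows the single function $\Gamma$, and hence the single variable $U$, to serve for all $k$.

\subsection{Growth of the Retrieved Information}
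For the same $k$, define $g_s=I(W_k;Y_{1:s}|U)\in[0,1]$. Fix $s\geq2$, and abbreviate $Y=Y_{1:s}$ and $Q=Q^{1:s}$. Let $Y_{-t}$ denote $Y$ with $Y_t$ removed.

Draw a pseudo message $V$ from the conditional distribution of $W_k$ given $(U,Y)$, conditionally independently of $W$ given $(U,Y)$. Thus $(V,U,Y)$ has the same distribution as $(W_k,U,Y)$. The variable $Z=(V,Q)$ is generated from $(U,S)$ and independent randomness, so \eqref{key} applies to it.

The queries $Q$ are independent of $(U,W)$. Given $Q$, the tuple $Y$ is a function of $S$, and $V$ is conditionally independent of $S$ given $(U,Y)$. Hence
\begin{align}
I(Z;S|U)&=I(V;Y|U,Q)=I(W_k;Y|U,Q)=g_s, \label{lhs}\\
I(Z;S|\bar S_n,U)&=I(V;Y|\bar S_n,U,Q)\leq I(V;Y|\bar S_n,U), \label{rhs}
\end{align}
where the inequality holds because $Q$ is part of $Y$.

Put $G=(\bar S_n,U)$. For each $t\in[1:s]$,
\begin{align}
I(V;Y_t|G,Y_{1:t-1})&\leq I(V,Y_{t+1:s};Y_t|G,Y_{1:t-1})\nonumber\\
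&\leq I(Y_{-t};Y_t|G)+I(V;Y_t|G,Y_{-t}). \label{split}
\end{align}
By exchangeability and \eqref{indep}, the first term of \eqref{split} is at most $(s-1)\beta_n/\lambda$. For the second term, the construction of $V$ gives $H(V|G,Y)=H(V|U,Y)$, so
\begin{align*}
I(V;Y_t|G,Y_{-t})&\leq H(V|U,Y_{-t})-H(V|U,Y)\\
&=H(W_k|U,Y_{1:s-1})-H(W_k|U,Y_{1:s})=g_s-g_{s-1}.
\end{align*}
Summing \eqref{split} over $t$, we obtain
\[
I(V;Y|\bar S_n,U)\leq s(g_s-g_{s-1})+\frac{s(s-1)\beta_n}\lambda .
\]
Together with \eqref{key}, \eqref{lhs}, and \eqref{rhs}, this yields
\[
\epsilon g_s\leq rs(g_s-g_{s-1})+\frac{s(s-1)\beta_E}\lambda,
\]
or equivalently
\[
g_{s-1}\leq\Big(1-\frac\epsilon{rs}\Big)g_s+\frac{(s-1)\beta_E}{r\lambda}.
\]
Apply this for $s=2,\ldots,M$. Since $g_M\leq1$, $r\geq2$, and $\sum_{s=2}^M1/s\geq\ln(M/2)$,
\begin{equation}
g_1\leq\prod_{s=2}^M\Big(1-\frac\epsilon{rs}\Big)+\frac{M(M-1)\beta_E}{2r\lambda}\leq\Big(\frac2M\Big)^{\epsilon/r}+\frac{M^2\beta_E}{4\lambda}. \label{gone}
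\end{equation}

\subsection{Summing Over the Messages}
For each $k$,
\[
I(W_k;A_E^{[k]}|Q^{[k]})=I(W_k;Y_1)\leq I(W_k;U)+g_1,
\]
and the bound \eqref{gone} on $g_1$ is the same for all $k$. The messages are independent, so $\sum_kI(W_k;U)\leq I(W;U)$. Let $\iota$ denote the left side of \eqref{subset}. By \eqref{cost} and \eqref{gone},
\[
(1-\epsilon)\iota\leq\frac{\Delta_E+\lambda\beta_E}K+\Big(\frac2M\Big)^{\epsilon/r}+\frac{M^2\beta_E}{4\lambda}.
\]
Using $\iota\leq1$ and $\lambda=M\sqrt K/2$ gives \eqref{subset}.

For \eqref{subset2}, take $M=\lceil2K^{1/4}\rceil\leq3K^{1/4}$ and $\epsilon=4r\ln\ln K/\ln K$. Then $(2/M)^{\epsilon/r}\leq K^{-\epsilon/(4r)}=1/\ln K$, which completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.
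\bibitem{BU} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{AKT} M. A. Attia, D. Kumar, and R. Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' arXiv:1805.04104.
\bibitem{BAU} K. Banawan, B. Arasli, and S. Ulukus, ``Improved storage for efficient private information retrieval,'' in \emph{Proc. IEEE ITW}, 2019.
\bibitem{hetero} K. Banawan, B. Arasli, Y.-P. Wei, and S. Ulukus, ``The capacity of private information retrieval from heterogeneous uncoded caching databases,'' arXiv:1902.09512.
\bibitem{asym} K. Banawan and S. Ulukus, ``Asymmetry hurts: Private information retrieval under asymmetric traffic constraints,'' arXiv:1801.03079.
\bibitem{ST} H. Sun and C. Tian, ``Breaking the MDS-PIR capacity barrier via joint storage coding,'' \emph{Information}, vol. 10, no. 9, 2019.
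\bibitem{XSLF} J. Xu, L. Shi, P. Lan, and W. Fang, ``Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions,'' arXiv:2606.22802.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems,'' arXiv:2301.02155.
\bibitem{Tian} C. Tian, ``On the storage cost of private information retrieval,'' arXiv:1910.11973.
\bibitem{GZT} T. Guo, R. Zhou, and C. Tian, ``New results on the storage-retrieval tradeoff in private information retrieval systems,'' arXiv:2008.00960.
\bibitem{CHY} T. H. Chan, S.-W. Ho, and H. Yamamoto, ``Private information retrieval for coded storage,'' arXiv:1410.5489.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, no. 2, 1973.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.
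\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol. 2, no. 2, 2002.
\bibitem{MR} R. Matveev and A. Romashchenko, ``Structural properties of entropic vectors and stability of the Ingleton inequality,'' arXiv:2512.02767.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, no. 2, 2025.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, no. 2, 1978.
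\end{thebibliography}
\end{document}
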